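\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Counting Pairs in List Update with Per-Page Maximum Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit list update with \emph{per-page maximum delay}, where an access
serves everything pending at one page and costs the rank of that page plus
the longest wait it ends. Lu, Ren, and Liu proved that a move-to-front rule
with a rank threshold is strictly $5$-competitive. We give a simpler proof of
their theorem, with the same two coefficients for every threshold scale and
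against the same unrestricted offline schedules.

The proof has no potential function. It fixes a pair of pages and cuts the
execution wherever the offline schedule pays for that pair. Between two cuts,
the offline schedule never accesses its rear page, while the payments of
move-to-front alternate between the two pages. Counting these alternations
gives the whole list comparison. The same count recovers the guarantees of
Lu, Ren, and Liu for deadlines and for their classes of nonlinear penalties.
\end{abstract}

\section{Introduction}\label{sec:intro}
A self-organizing list charges for each access according to the position of
the page accessed. When requests are served at once, moving each accessed page
to the front (MTF) is $2$-competitive~\cite{ST}. When requests may wait, a
schedule can also save by serving several requests for a page together, and
it must weigh this saving against the delay.

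Lu, Ren, and Liu~\cite{LRL} introduced the version in which an access pays
only the longest wait among the requests it serves. Their algorithm serves a
page once that wait equals $\beta$ times the page's rank, and then applies
MTF. Their main theorem gives the strict competitive factor $5$ at
$\beta=2/3$.

The obstacle in the analysis is that the online and offline schedules serve a
request at different times, and both lists can change in between. The proof
in~\cite{LRL} follows these changes with a potential. We show that they need
not be followed. For a fixed pair of pages, the offline order stays constant
until the offline schedule pays for that pair, and each such period can be
counted separately.

\subsection{Contributions}
The competitive factors below are those of~\cite{LRL}. The contribution is the
way they are proved.
\begin{itemize}
\item \textbf{The main theorem by a direct count.}
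For linear delay and every $\beta>0$, we prove the full inequality
of~\cite[Theorem~3.1]{LRL}. There is no additive constant, and the comparator
may use paid exchanges and arbitrary free forward moves. The proof takes about
a page (Section~\ref{sec:proof}) and invokes no outside result.
\item \textbf{The extensions from one condition.}
The deadline, superadditive, calendar-rate, and request-specific guarantees
of~\cite{LRL} follow from the same count. Their hypotheses on the penalties
all imply one inequality, \eqref{eq:chain}, so a single argument covers them.
\end{itemize}

\subsection{Techniques: cutting where the comparator pays}
\paragraph{Why pairs can be used.}
Splitting a rank into one unit per pair of pages is the classical list
factoring method~\cite{BM}. Its usual form runs the algorithm on the input
restricted to two pages. That form does not apply here, because the service
time of a page depends on its rank in the whole list. We instead restrict the
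two \emph{completed executions} to a pair. However the service times were
chosen, the payments of MTF for the pair alternate between its two pages.

\paragraph{Why no credit is stored.}
Between two of its payments for a pair, the comparator neither reorders the
pair nor accesses its rear page. If the algorithm accesses that page
repeatedly in such a period, then each access after the first serves requests
that the comparator has left waiting. Offline delay covers these accesses and
the ones that alternate with them. At most three online payments remain per
period.

\subsection{What the two proofs require}
Table~\ref{tab:compare} shows what is removed. The change lies in the
comparison of the two lists, which is the central step of~\cite{LRL}. The
short timing argument is essentially theirs, and we reprove it in
Lemma~\ref{lem:time}.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
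\toprule
 & Lu, Ren, and Liu~\cite{LRL} & This paper\\
\midrule
State followed & Two permutations and a set of marked pages
 & The order of one pair\\
Potential & Inversions plus twice the offline ranks of marked pages
 & None\\
Online accesses & Inversion identity, then marked and unmarked cases
 & Payments alternate\\
Offline actions & Three cases for an access with its free move, and one for
 an exchange & Every payment is a cut\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the list comparison.}\label{tab:compare}
\end{table}

\subsection{Related work and sources of the argument}
\paragraph{Per-page maximum delay.}
The model, the algorithm, and the theorem come from~\cite{LRL}. So does the
plan of first bounding the online access cost by three times the offline list
cost plus twice a remainder, and then charging the remainder to offline delay.
Proposition~\ref{prop:count} replaces, and implies, their coupling lemma
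\cite[Lemma~8.1]{LRL}. We do not revisit their offline results or lower bounds.

\paragraph{Other models of delayed list update.}
Azar, Lewkowicz, and Vainstein~\cite{ALV} let one scan serve a whole prefix of
the list, and obtain factors $24$ for time windows and $336$ for additive
delays. Ai, Li, and Stein~\cite{ALS} require a separate access for every
request. They obtain factor $3$ for time windows and factor $5$ for delays,
the latter also by MTF with a threshold of $2/3$. Both papers add further terms
to the inversion potential of Sleator and Tarjan~\cite{ST}. Their service rules
differ from the one considered here, and we make no claim about their models.

\paragraph{List factoring.}
Pairwise accounting, and the fact that MTF orders two pages by their most
recent accesses, were used by Bentley and McGeoch~\cite{BM}. The method was
developed for dynamic comparators and combined with phase partitions in later
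work, including that of Irani~\cite{Irani} and of Albers, von Stengel, and
Werchner~\cite{ASW}; see~\cite{BE} for an account. What we add is its use for
two schedules with different access sequences, through the count in
Proposition~\ref{prop:count}.

\paragraph{Organization.}
Sections~\ref{sec:model}--\ref{sec:beyond} give the definitions and
statements. Section~\ref{sec:proof} proves the main theorem, and
Section~\ref{sec:proof-ext} proves the extensions.

\section{The Model and Its Two Costs}\label{sec:model}
A list holds $m$ pages, with ranks $1,\ldots,m$ from the front. An input has
finitely many requests, each with a page and a nonnegative arrival time.
Actions are instantaneous. Those taken at one time are performed in sequence,
after all arrivals at that time.

\paragraph{List cost.}
A schedule has two kinds of action. An \emph{access} to a page costs its
current rank, serves all requests pending at that page, and may end by moving
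the page forward any distance at no cost. An \emph{exchange} of two adjacent
pages costs one and is allowed at any time. The \emph{list cost} $C$ is the
total cost of these actions.

\paragraph{Delay cost.}
Suppose an access occurs at time $t$ and the oldest request it serves arrived
at time $\alpha$. We call $[\alpha,t)$ its \emph{episode}. The \emph{delay
cost} $D$ is the total length of all episodes. The episodes of one page are
disjoint, and their union is the set of times at which the page has a pending
request. Hence
\begin{equation}\label{eq:delay}
 D=\sum_{p}\bigl(\text{total time for which $p$ has a pending request}\bigr).
\end{equation}

\paragraph{The comparator.}
A schedule is \emph{feasible} if it serves every request. We write $A$ for the
online schedule, $\ALG=C_A+D_A$ for its cost, and $O$ for any feasible schedule
with the same input and initial list. Every action costs at least one, so we
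may assume that $O$ has finitely many actions. An algorithm is \emph{strictly
$R$-competitive} if $\ALG\le R\,(C_O+D_O)$ for all inputs and all such $O$.

\section{Serving at a Rank Threshold}\label{sec:rule}
Fix $\beta>0$. Let $r_A(p)$ be the current online rank of $p$, and let
$\alpha_p$ be the arrival time of its oldest pending request. A page with a
pending request is \emph{due} at time $t$ if
\[
 t-\alpha_p\ge\beta\,r_A(p).
\]
Whenever some page is due, the rule of~\cite{LRL} accesses an arbitrary due
page, moves it to the front, and tests the condition again with the new ranks.
It makes no exchanges. No request waits longer than $\beta m$, and each access
serves a request, so the resulting schedule is feasible and finite.

\begin{theorem}[Threshold guarantee~\cite{LRL}]\label{thm:main}
For every $\beta>0$, every finite input, and every feasible schedule $O$, the
rule satisfies
\[
 \ALG\le3(1+\beta)\,C_O+\frac{2(1+\beta)}{\beta}\,D_O.
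\]
With $\beta=2/3$ it is therefore strictly $5$-competitive.
\end{theorem}

\section{Comparing One Pair at a Time}\label{sec:compare}
Merge the actions of $A$ and $O$ into one chronological sequence. Keep the
order within each schedule, and put the actions of $O$ first at equal times.
Call an access of $A$ to $p$ \emph{unmatched} if $O$ has not accessed $p$ since
the preceding access of $A$ to $p$, or since the start if there is no
preceding one. Let $U$ be the sum of the ranks paid by unmatched accesses.

\begin{proposition}[Pair count]\label{prop:count}
Let $A$ and $O$ be finite schedules with the same initial list. If $A$ moves
every accessed page to the front and makes no exchanges, then
\[
 C_A\le3C_O+2U.
\]
\end{proposition}

\paragraph{Where the two constants come from.}
Consider a period in which $O$ keeps $x$ behind $y$ and does not access $x$.
The accesses at which $A$ passes one of these pages to reach the other form an
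alternating word, such as
\[
 \underbrace{y\;x\;y}_{3}\quad
 \underbrace{\boldsymbol{x}\;y}_{2}\quad
 \underbrace{\boldsymbol{x}\;y}_{2}\quad\cdots\quad
 \underbrace{\boldsymbol{x}\;y}_{2}.
\]
Each bold $\boldsymbol{x}$ is unmatched and accounts for two letters. The first
three letters are charged to the action of $O$ that opened the period.

\section{Allowing Deadlines and Other Penalties}\label{sec:beyond}
This section is not needed for Theorem~\ref{thm:main}. Give each request $v$,
arriving at $a_v$, a deadline $d_v\in[a_v,\infty]$ and a penalty
$g_v:[a_v,\infty)\to[0,\infty)$ that is continuous, nondecreasing, unbounded,
and zero at $a_v$. A feasible schedule must now meet all deadlines. An access
at time $t$ adds to $D$ the largest value $g_v(t)$ among the requests it
serves. A page $p$ is now due at $t$ if one of its pending requests has
$g_v(t)\ge\beta r_A(p)$ or $d_v=t$. The rule is otherwise unchanged.

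We say that the penalties satisfy the \emph{chain condition} with constant
$\kappa\ge1$ if, for any requests $v_1,\ldots,v_h$ to one page,
\begin{equation}\label{eq:chain}
 \sum_{j=1}^h g_{v_j}(t_j)\le\kappa\,g_{v_1}(t_h)
 \quad\text{whenever}\quad
 a_{v_1}\le t_1<a_{v_2}\le t_2<\cdots<a_{v_h}\le t_h.
\end{equation}

\begin{theorem}[Deadlines and penalties]\label{thm:ext}
Under the chain condition with a known constant $\kappa$, the rule with
$\beta=2\kappa/3$ is strictly $(3+2\kappa)$-competitive. If instead all
penalties are zero and all deadlines are finite, the rule is strictly
$3$-competitive.
\end{theorem}

The next statement covers the penalty classes of~\cite[Section~10]{LRL}. A
function $F$ is superadditive if $F(x+y)\ge F(x)+F(y)$ for all $x,y\ge0$.

\begin{proposition}[Classes satisfying the condition]\label{prop:classes}
Write $f_v(x)=g_v(a_v+x)$. The chain condition holds in each of the following
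cases, where $u,v$ range over the requests to any one page $p$.
\begin{enumerate}
\item $g_v(t)=\int_{a_v}^t w_p(s)\,ds$ for a rate $w_p\ge0$, and $\kappa=1$.
\item $F_p\le f_v\le\kappa F_p$ for a nonnegative superadditive function $F_p$.
\item Every $f_v$ is superadditive, and $f_v\le\kappa f_u$ whenever
$a_u\le a_v$.
\end{enumerate}
\end{proposition}
One superadditive penalty per page is the second case with $\kappa=1$.

\section{The online count}\label{sec:proof}

\subsection{Phases of a single pair}
\begin{proof}[Proof of Proposition~\ref{prop:count}]
A \emph{pair} is a set $\{p,q\}$ of pages, where $p=q$ is allowed. Say that an
access to $p$ \emph{pays for} $\{p,q\}$ if $q=p$ or $q$ is ahead of $p$ in the
acting schedule's list just before the access. An exchange pays for the pair
that it exchanges. The cost of each action is the number of pairs it pays for.
Fix a pair, and suppose it is paid for by $a$ accesses of $A$, of which $u$ are
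unmatched, and by $c$ actions of $O$. Over all pairs, these numbers sum to
$C_A$, $U$, and $C_O$, so it suffices to show
\begin{equation}\label{eq:pair}
 a\le3c+2u.
\end{equation}

The \emph{rear page} of the pair in a list is its member of largest rank. An
access pays for the pair exactly when it is an access to the rear page. The
rear page changes only at an action that pays for the pair, because a free
move passes only pages that were ahead of the accessed page. If $p\ne q$, each
paying access of $A$ reverses the pair. Thus the paying accesses of $A$
alternate between $p$ and $q$, beginning with the initial rear page.

The $c$ paying actions of $O$ cut the rest of the merged sequence into $c+1$
\emph{phases}, some possibly empty. Consider a phase containing $k$ unmatched
paying accesses. Throughout it, $O$ has the same rear page $x$ and never
accesses $x$. Hence every access of $A$ to $x$ in the phase, except possibly
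the first, is unmatched. So $A$ makes at most $k+1$ paying accesses to $x$ in
the phase. By alternation it makes at most $k+2$ to the other page, if there
is one. The total is at most $2k+3$.

In the first phase, $O$ has not yet accessed $x$, so every access of $A$ to $x$
is unmatched. The alternation also begins with $x$, since the initial lists
agree. The total for this phase is therefore at most $2k$. Adding the bounds
for the first phase and the other $c$ phases gives~\eqref{eq:pair}.
\end{proof}

\subsection{From unmatched accesses to offline delay}
\begin{lemma}[Unmatched accesses come early]\label{lem:early}
If an unmatched access at time $t$ serves a request, then $O$ serves that
request strictly after time $t$.
\end{lemma}
\begin{proof}
The request arrived strictly after the preceding access of $A$ to its page, if
there is one. The access of $O$ that serves it therefore follows that preceding
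access in the merged sequence. By the definition of unmatched, it also follows
the access at time $t$. Since $O$ acts first at equal times, it occurs strictly
after $t$.
\end{proof}
In the language of~\cite{LRL}, every unmatched access is thus unmarked, which
is why Proposition~\ref{prop:count} implies their coupling lemma.

\begin{lemma}[Timing]\label{lem:time}
The rule of Section~\ref{sec:rule} satisfies $D_A=\beta C_A$ and
$\beta U\le D_O$.
\end{lemma}
\begin{proof}
Take an access of $A$ to $p$ with rank $r$ and episode $[\alpha,t)$. The page
is due, so $t-\alpha\ge\beta r>0$. Moving other pages to the front never lowers
the rank of $p$, so this rank is at most $r$ during the episode. At each time
$s\in[\alpha,t)$ the rule left $p$ unserved, and hence $s-\alpha<\beta r$.
Letting $s$ tend to $t$ gives $t-\alpha=\beta r$. Summing over accesses gives
$D_A=\beta C_A$.

In particular, the episodes of unmatched accesses have total length $\beta U$.
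By Lemma~\ref{lem:early}, the oldest request of such an episode is pending in
$O$ throughout the episode. Episodes of the same page are disjoint, so
\eqref{eq:delay} gives $\beta U\le D_O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:count} and Lemma~\ref{lem:time} give
\[
 \ALG=(1+\beta)C_A\le(1+\beta)(3C_O+2U)
 \le3(1+\beta)C_O+\frac{2(1+\beta)}{\beta}D_O.
\]
At $\beta=2/3$ the right side is $5(C_O+D_O)$.
\end{proof}

\section{The charge for general penalties}\label{sec:proof-ext}
Proposition~\ref{prop:count} and Lemma~\ref{lem:early} do not depend on when
$A$ chooses to act, so only Lemma~\ref{lem:time} has to be replaced. The
argument below merges the interval charges of~\cite[Section~10]{LRL}.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The rule meets all deadlines. It serves every request, because thresholds are
at most $\beta m$ and each request has an unbounded penalty or a finite
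deadline. By Lemma~\ref{lem:early} and the feasibility of $O$, every request
served by an unmatched access at time $t$ has its deadline after $t$. So no
unmatched access is caused by a deadline. With zero penalties this means
$U=0$, and Proposition~\ref{prop:count} gives $\ALG=C_A\le3C_O$.

Now assume~\eqref{eq:chain}. Suppose $A$ serves $v$ at time $t$ and rank $r$.
As in Lemma~\ref{lem:time}, $g_v(s)<\beta r$ for all $s\in[a_v,t)$. Continuity
and $g_v(a_v)=0$ give $g_v(t)\le\beta r$. Hence $D_A\le\beta C_A$.

An unmatched access at time $t$ and rank $r$ is caused by the threshold, so it
serves a request $v$ with $g_v(t)\ge\beta r$. Choose one such request for each
unmatched access, and group these accesses by the access of $O$ that serves
the chosen request. Consider a group with times $t_1<\cdots<t_h$, ranks $r_j$,
and chosen requests $v_j$, which $O$ serves at time $s$. Lemma~\ref{lem:early}
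gives $s>t_h$. Also $t_j<a_{v_{j+1}}$, since the access at $t_j$ did not serve
$v_{j+1}$. Therefore
\[
 \beta\sum_{j}r_j\le\sum_j g_{v_j}(t_j)
 \le\kappa\,g_{v_1}(t_h)\le\kappa\,g_{v_1}(s).
\]
That access of $O$ pays a penalty of at least $g_{v_1}(s)$. Summing over groups
gives $\beta U\le\kappa D_O$. With $\beta=2\kappa/3$ this reads $2U\le3D_O$, so
\[
 \ALG\le(1+\beta)(3C_O+2U)\le(3+2\kappa)(C_O+D_O).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
The intervals $[a_{v_j},t_j]$ in~\eqref{eq:chain} are disjoint and lie in
$[a_{v_1},t_h]$. Integrating $w_p$ over them settles the first case. Take
$F=F_p$ in the second case and $F=f_{v_1}$ in the third. In both, $F$ is
nonnegative and superadditive, hence nondecreasing, and we have
$F\le f_{v_1}$ and $f_{v_j}\le\kappa F$ for every $j$. Thus
\[
 \sum_j g_{v_j}(t_j)\le\kappa\sum_jF(t_j-a_{v_j})
 \le\kappa F(t_h-a_{v_1})\le\kappa\,g_{v_1}(t_h).\qedhere
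\]
\end{proof}

\section*{Disclosure of AI Authorship}
This paper was written by an AI system, independently of the authors
of~\cite{LRL}. Its proofs use no computation and have not been machine-checked.

\end{document}
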